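\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{D_{\mathrm{KL}}^{\pi}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{A $\ln\ln n$ approximation threshold for max-min-max factorization of Markov chains with bounded blocks and product stationary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

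\begin{document}
\maketitle

\begin{abstract}
Given $n$ Markov chains with stationary distribution $\pi$ on a $d$-dimensional product space, the max-min-max problem of Lai and Choi asks for at most $l$ coordinates, split off within $m-1$ prescribed blocks, that make the minimax KL loss of factorization largest. We determine how well it can be approximated when $\pi$ is a product distribution. If each prescribed block has a bounded number of states, a deterministic polynomial-time algorithm with access to entropy rates has approximation ratio $\ln\ln n+O(1)$. The leading constant is optimal: unless NP has randomized quasi-polynomial time algorithms, ratio $(1-\varepsilon)\ln\ln n$ is unattainable in polynomial time, already for explicitly given product chains on $\{0,1\}^d$ with singleton blocks. For blocks with arbitrarily many states we obtain the ratios $m+e$ and $\varepsilon\ln n+O(1)$ for every fixed $\varepsilon>0$. In that setting, ratio $m-\varepsilon$ is unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and ratio $o(\ln n)$ is unattainable under randomized Gap-ETH. For general $\pi$, the algorithms are reductions to the problem for a single chain.
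\end{abstract}

\section{Introduction}

Replacing a Markov chain on $\mathcal X=\mathcal X^{(1)}\times\dots\times\mathcal X^{(d)}$ by independent chains on groups of coordinates loses information. If the chain is only known to lie in a family $\mathcal B=\{P_1,\dots,P_n\}$, one factorized chain must serve all members, and the loss becomes a minimax value. Lai and Choi \cite{LC} expressed this value as a concave maximum over weights on $\mathcal B$. They then asked for the coordinates whose separation makes it largest. Their algorithm alternates between the weights and the partition. Its guarantee \cite[Theorem 6.3]{LC} has an additive error that persists as the number of inner iterations grows, so it gives no approximation ratio. This paper identifies the price of optimizing weights and partition together.

\paragraph{Related works.}
Factorization as an information projection is developed in \cite{CWW}, and coordinate selection for one chain in \cite{LC2}. The closest work is \cite{LC}; we know of no earlier approximation ratio for its max-min-max problem. For a fixed prior, selecting informative conditionally independent observations is a monotone submodular problem \cite{KG,NWF}. Robust and convex--submodular variants \cite{KMGG,AMH} let an adversary oppose the selected set. Here duality puts the weights on the same side as the set, and those results do not apply. Our lower bounds use label cover \cite{ALMSS,Raz,Feige}, gap amplification by sampling \cite{Zuck}, and a partial-assignment construction from \cite{Man,CCK}. Superposing scales of which only one can be exploited is an idea familiar from unique coverage \cite{DFHS}.

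\paragraph{Problem setup.}
Write $\ii d=\{1,\dots,d\}$, and let the $P_i$ be $\pi$-stationary. We are given disjoint nonempty blocks $\bV=(V_1,\dots,V_{m-1})$ of $\ii d$ and an integer budget $l\geq1$. A tuple $\bS=(S_1,\dots,S_{m-1})$ is \emph{feasible} if $S_j\subseteq V_j$ and $\sum_j|S_j|\leq l$. The remaining coordinates form $S_m$. With $\mathcal F(\bS)$ the set of transition matrices that factorize over $S_1,\dots,S_m$, the problem of \cite[Section 6]{LC} is
\begin{equation}\label{eq:problem}
\OPT:=\max_{\bS\text{ feasible}}F(\bS),\qquad
F(\bS):=\min_{Q\in\mathcal F(\bS)}\max_{P\in\mathcal B}\D(P\|Q).
\end{equation}
An algorithm has \emph{ratio} $\alpha\geq 1$ if its output satisfies $F(\bS)\geq\OPT/\alpha$. We measure the blocks by
\[
b:=\max_{j<m}\ln|\mathcal X^{(V_j)}|.
\]
Let $\rho$ be a ratio attainable for a single chain. If $\pi$ is a product distribution, we may take $\rho=e$. Section \ref{sec:prelim} proves this and specifies how the chains are accessed.

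\paragraph{A threshold for bounded blocks.}
Our main algorithm, in Section \ref{sec:greedy}, runs in time polynomial in $n$, $d$ and $e^b$ and has ratio
\[
\ln\ln n+\rho+O(b).
\]
In Section \ref{sec:hard} we show that no polynomial-time algorithm has ratio $(1-\varepsilon)\ln\ln n$, unless NP has randomized quasi-polynomial time algorithms. This holds for uniform $\pi$ on $\{0,1\}^d$, singleton blocks, and chains that flip their coordinates independently.

Both bounds have the same source. Let $\mu(y)$ be the expected number of selected blocks whose transition has log-likelihood ratio above $y$ in favour of the true chain. The information in these blocks is roughly $\int\mu(y)\,dy$, where $y$ ranges up to order $\ln n$. A greedy procedure recovers almost $y\mu(y)$ for any one large $y$. Integrating $1/y$ gives $\ln\ln n$. The reduction shows that combining different scales is intractable.

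\paragraph{Large blocks.}
Section \ref{sec:sparse} gives two ratios that do not depend on $b$, and Section \ref{sec:large} gives the corresponding lower bounds. For product $\pi$ and fixed $\varepsilon>0$, the results are as follows.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Regime & Attained & Unattainable & Assumption\\
\midrule
bounded $b$ & $\ln\ln n+O(1)$ & $(1-\varepsilon)\ln\ln n$ & $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$\\
fixed $m$ & $m+e$ & $m-\varepsilon$ & $\mathrm{NP}\not\subseteq\mathrm{BPP}$\\
unrestricted & $\varepsilon\ln n+O(1)$ & $o(\ln n)$ & randomized Gap-ETH\\
\bottomrule
\end{tabular}
\end{center}
The last two lower bounds use coordinates with many states.

\section{Preliminaries}\label{sec:prelim}

\subsection{Projections and channels}

Every $\mathcal X^{(a)}$ is finite with at least two states, and $\pi$ has full support. The family $\mathcal B$ may contain repetitions. We use
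\[
\D(P\|Q)=\sum_{x,x'}\pi(x)P(x,x')\ln\frac{P(x,x')}{Q(x,x')}.
\]
Let $(X,X')$ be two consecutive states of a stationary chain $P$. For $T\subseteq\ii d$, the \textbf{keep-$T$-in matrix} $P^{(T)}$ is the conditional law of $X'_T$ given $X_T$. Its \textbf{entropy rate} is $H(P^{(T)})=H(X'_T\mid X_T)$. Let $\mathcal S_n$ be the probability simplex, with vertices $\be_1,\dots,\be_n$, and put $\overline P=\overline P(\bw)=\sum_iw_iP_i$ for $\bw\in\mathcal S_n$. The duality theorem \cite[Theorem 3.2]{LC} states that
\begin{equation}\label{eq:dual}
F(\bS)=\max_{\bw\in\mathcal S_n}f(\bS,\bw),\qquad
f(\bS,\bw):=\sum_iw_i\D\bigl(P_i\,\|\otimes_{j=1}^m\overline P(\bw)^{(S_j)}\bigr).
\end{equation}

One transition observed on $T$ is the output of a \textbf{channel} whose input is the index of the chain:
\[
W_T(z\mid i):=\pi^{(T)}(x)P_i^{(T)}(x,x'),\qquad z=(x,x')\in\mathcal X^{(T)}\times\mathcal X^{(T)}.
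\]
Write $W_T(z\mid\bw)=\sum_iw_iW_T(z\mid i)$. The \textbf{mutual information} of this channel is
\[
I_T(\bw):=\sum_{i,z}w_iW_T(z\mid i)\ln\frac{W_T(z\mid i)}{W_T(z\mid\bw)}
=H(\overline P^{(T)})-\sum_iw_iH(P_i^{(T)}).
\]
It is concave in $\bw$ and lies in $[0,\ln n]$. Finally, set
\[
f_i(\bS):=\D\bigl(P_i\,\|\otimes_{j=1}^mP_i^{(S_j)}\bigr),\qquad
G(\bS,\bw):=\sum_{j<m}I_{S_j}(\bw).
\]

\begin{lemma}[Decomposition of the loss]\label{lem:dec}
For all $\bS$ and $\bw$,
\begin{align}
f(\bS,\bw)&=\sum_iw_if_i(\bS)+G(\bS,\bw)+I_{S_m}(\bw)\label{eq:dec1}\\
&=\D\bigl(\overline P\,\|\otimes_{j=1}^m\overline P^{(S_j)}\bigr)+I_{\ii d}(\bw).\label{eq:dec2}
\end{align}
In particular, $f(\bS,\cdot)$ is nonnegative and concave. Moreover, $I_T(\bw)\leq F(\bS)$ for all $T$, $\bw$ and $\bS$.
\end{lemma}

\begin{proof}
Expanding the logarithm of the tensor product shows that all three expressions equal $\sum_{j=1}^mH(\overline P^{(S_j)})-\sum_iw_iH(P_i)$. By data processing and \eqref{eq:dec2} for the empty tuple, $I_T(\bw)\leq I_{\ii d}(\bw)\leq F(\emptyset)$. Finally, $F(\emptyset)\leq F(\bS)$ because $\mathcal F(\emptyset)$ contains every transition matrix.
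\end{proof}

\subsection{Submodularity and the single-chain problem}

Our algorithms may query $H(\overline P(\bw)^{(T)})$ for any $\bw$ and $T$. The algorithm of Section \ref{sec:greedy} also reads $W_T$ for subsets $T$ of a prescribed block. Queries and real arithmetic have unit cost. The lower bounds concern ordinary randomized algorithms, succeeding with probability at least $2/3$, on explicitly given instances.

A \textbf{single-chain routine of ratio $\rho$} takes $P$ in the convex hull of $\mathcal B$ and maximizes $\D(P\|\otimes_{j=1}^mP^{(S_j)})$ over feasible $\bS$ within a factor $\rho$.

\begin{lemma}[A routine for product $\pi$]\label{lem:single}
If $\pi$ is a product distribution, there is a deterministic polynomial-time single-chain routine of ratio $e$.
\end{lemma}

\begin{proof}
The function $H(P^{(T)})=H(X_T,X'_T)-\sum_{a\in T}H(X_a)$ is submodular in $T$. As a function of $T=\bigcup_{j<m}S_j$, the objective is
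\[
\sum_{j<m}H(P^{(T\cap V_j)})+H(P^{(\ii d\setminus T)})-H(P),
\]
which is therefore submodular, and is nonnegative. Buchbinder and Feldman \cite{BF} maximize any such function under $|T|\leq l$ within a factor $e$ in deterministic polynomial time.
\end{proof}

\begin{remark}
Submodularity of the entropy rate is stated for all $\pi$ in \cite[Theorem 2.3]{LC}, but it can fail without the product assumption; compare \cite{KKO}. On $\{0,1\}^3$, let $P$ send $(x,y,y)$ to $(y,x,x)$ and fix the other states. Let $\pi$ spread mass $1-\varepsilon$ uniformly over the first four states and mass $\varepsilon$ over the others. As $\varepsilon\to0$, the entropy rates on $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$ tend to $0$, while that on $\{1\}$ tends to $\ln2$.

One may instead add the stationary loss $D_{\mathrm{KL}}(\pi\|\otimes_j\pi^{(S_j)})$ to $F$ and to each $f_i$. This replaces entropy rates by the submodular function $H(X_T,X'_T)$. For that objective, Sections \ref{sec:sparse} and \ref{sec:greedy} hold with $\rho=e$ for every $\pi$, with the same proofs.
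\end{remark}

\section{Sparse weights and two reductions to a single chain}\label{sec:sparse}

\begin{theorem}[Ratio in terms of the number of blocks]\label{thm:m}
For any $\pi$, $n$ calls to a single-chain routine of ratio $\rho$ give ratio $m+\rho$ for \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Run the routine on each $P_i$, and let $\widehat\bS$ be the output with the largest value of its own objective $f_i$. Then $f_i(\bS)\leq\rho F(\widehat\bS)$ for all $i$ and all feasible $\bS$. Each of the $m$ mutual informations in \eqref{eq:dec1} is at most $F(\widehat\bS)$ by Lemma \ref{lem:dec}.
\end{proof}

To remove the dependence on $m$, we replace $\bw$ by the empirical distribution of a few samples. The expected information that remains is the InfoNCE quantity of \cite{OLV}. For uniform weights and sampling without replacement, a sharp inequality of the following type appears in \cite{BC}. We need general weights and a truncated form.

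Fix $T$ and $\bw$. Put $L=W_T(z\mid i)/W_T(z\mid\bw)$, and let $\E_0$ denote expectation over independent $i\sim\bw$ and $z\sim W_T(\cdot\mid\bw)$. Then
\[
\E_0L=1,\qquad I_T(\bw)=\E_0\phi(L),\qquad\text{where }\phi(x):=x\ln x-x+1\geq0.
\]

\begin{lemma}[Information kept by sampling]\label{lem:sample}
Let $\widehat\bw$ be the empirical distribution of $k\geq2$ independent samples from $\bw$. For every $B\geq k$,
\[
\E\,I_T(\widehat\bw)\geq\frac{\ln k}{9\ln B}\,\E_0\bigl[\phi(L)\mathbf 1\{L\leq B\}\bigr].
\]
\end{lemma}

\begin{proof}
Let the samples be $i_1,\dots,i_k$. By symmetry, and Jensen's inequality given $i_1$,
\[
\E\,I_T(\widehat\bw)=\E\sum_zW_T(z\mid i_1)\ln\frac{kW_T(z\mid i_1)}{\sum_tW_T(z\mid i_t)}
\geq\E_0\Bigl[L\ln\frac{kL}{L+k-1}\Bigr]=\E_0\phi_k(L),
\]
where $\phi_k(x)=x\ln\frac{kx}{x+k-1}-\frac{k-1}k(x-1)$. Both $\phi$ and $\phi_k$ vanish at $1$ together with their first derivatives, and
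\[
\phi_k''(x)=\Bigl(\frac{k-1}{x+k-1}\Bigr)^2\phi''(x).
\]
Hence $\phi_k\geq0$ everywhere. On $(0,k]$ the factor is at least $1/9$, so $\phi_k\geq\phi/9$ on $[0,k]$ and $\phi_k'(k)\geq(\ln k)/9$. For $k\leq x\leq B$, convexity gives
\[
\phi_k'(x)\geq\frac{\ln k}9\geq\frac{\ln k}{9\ln B}\,\phi'(x).
\]
Thus $\phi_k\geq\frac{\ln k}{9\ln B}\phi$ on $[0,B]$.
\end{proof}

\begin{theorem}[Ratio in terms of the number of chains]\label{thm:log}
For any $\pi$, any $\bS$ and any integer $k\geq2$,
\[
F(\bS)\leq18\Bigl(1+\frac{\ln n}{\ln k}\Bigr)\max_{i_1,\dots,i_k}f\Bigl(\bS,\frac{\be_{i_1}+\dots+\be_{i_k}}k\Bigr).
\]
Consequently, $n^k$ calls to a single-chain routine of ratio $\rho$ give ratio $18\rho(1+\ln n/\ln k)$.
\end{theorem}

\begin{proof}
Let $\bw$ be the average of a maximizer in \eqref{eq:dual} and the uniform distribution. By concavity and nonnegativity, $f(\bS,\bw)\geq F(\bS)/2$. Every likelihood ratio satisfies $L\leq1/w_i\leq kn$. Apply Lemma \ref{lem:sample} with $B=kn$ to each mutual information in \eqref{eq:dec1}. The linear term is preserved in expectation, so
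\[
\E f(\bS,\widehat\bw)\geq\frac{\ln k}{9\ln(kn)}f(\bS,\bw).
\]
For the second claim, run the routine on $\overline P(\widehat\bw)$ for every possible $\widehat\bw$, and keep the pair with the largest $f$. By \eqref{eq:dec2}, each call maximizes $f(\cdot,\widehat\bw)$ within a factor $\rho$.
\end{proof}

\section{A multiscale greedy algorithm}\label{sec:greedy}

Enumerating a bounded number of chains cannot improve on the logarithm. For example, if $P_i$ flips only coordinate $i$ of $\{0,1\}^n$, then $F\equiv\ln n$, while weights on $k$ chains give at most $\ln k$. We therefore build weights with large support, one chain at a time, and give each chain an equal share of the budget.

For a reference chain $r$ and an integer $k\geq2$, define the \textbf{score}
\[
g_{r,k}(i,T):=\sum_zW_T(z\mid i)\,\mathbf 1\{W_T(z\mid i)\geq kW_T(z\mid r)\}.
\]
It vanishes if $i=r$ or $T=\emptyset$. A score certifies information regardless of the weights on the other chains.

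\begin{lemma}[Scores certify information]\label{lem:score}
Suppose that $\bv\in\mathcal S_n$ has $v_r\geq\alpha>0$ and $v_i\geq\beta>0$, with $i\neq r$. Then
\[
I_T(\bv)\geq\beta\Bigl(\ln\frac1\kappa-1+\kappa\Bigr)g_{r,k}(i,T),\qquad
\kappa:=\frac{\beta+\alpha/k}{\alpha+\beta}.
\]
In particular, $g_{r,k}(i,T)\leq54\,I_T\bigl((\be_i+\be_r)/2\bigr)$.
\end{lemma}

\begin{proof}
Put $\psi(p,q)=p\ln(p/q)-p+q\geq0$, so that
\[
I_T(\bv)=\sum_z\sum_{i'}v_{i'}\,\psi\bigl(W_T(z\mid i'),W_T(z\mid\bv)\bigr).
\]
Consider $z$ with $p=W_T(z\mid i)>0$ and $p_0=W_T(z\mid r)\leq p/k$. Its contribution is at least the minimum over $q$ of $\beta\psi(p,q)+\alpha\psi(p_0,q)$. The minimizer is $q=(\beta p+\alpha p_0)/(\alpha+\beta)\leq\kappa p$. As $\psi(p,\cdot)$ decreases on $(0,p]$, the contribution is at least
\[
\beta\psi(p,\kappa p)=\beta p\bigl(\ln(1/\kappa)-1+\kappa\bigr).
\]
Sum over these $z$. For $\alpha=\beta=1/2$ we have $\kappa\leq3/4$, and $\frac12(\ln\frac43-\frac14)>\frac1{54}$.
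\end{proof}

\begin{algorithm}[ht]
\caption{A multiscale greedy algorithm for problem \eqref{eq:problem}}\label{alg:main}
\KwIn{$\mathcal B$, $\bV$, $l$, and a single-chain routine.}
\KwOut{A feasible tuple $\widehat\bS$.}
For each $i$, run the routine on $P_i$ and record its output $\bS$ with value $f_i(\bS)$\;
For each $i\neq r$, record a feasible maximizer of $G(\cdot,(\be_i+\be_r)/2)$ with this maximum as its value\;
$y_0\gets\lceil8b\rceil+60$\;
\For{each integer $y$ with $y_0\leq y<2\ln n$, and each $r\in\ii n$}{
$k\gets\lfloor e^{y-2b}/y^2\rfloor$, and $(S_j,s_j)\gets(\emptyset,0)$ for all $j<m$\;
\For{$t=1,\dots,k$}{
Choose $i_t\in\ii n$ and sets $T_j\subseteq V_j$ with $\sum_j|T_j|\leq l/k$ to maximize $\sum_j\bigl(g_{r,k}(i_t,T_j)-s_j\bigr)_+$\;
For each $j$ with $g_{r,k}(i_t,T_j)>s_j$, set $(S_j,s_j)\gets(T_j,g_{r,k}(i_t,T_j))$\;
}
$\bv\gets\frac1y\be_r+\frac{1-1/y}k\sum_{t=1}^k\be_{i_t}$, and record $\bS$ with value $G(\bS,\bv)$\;
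}
\Return a recorded tuple of largest value\;
\end{algorithm}

Every recorded tuple is feasible, since each of the $k$ greedy rounds spends at most $l/k$. The maximizations over sets have objectives that are sums over blocks. Each block has at most $2^{|V_j|}\leq e^b$ subsets, so dynamic programming over the budget solves them exactly. Also $k\leq n^2$. Apart from $n$ calls to the routine, Algorithm \ref{alg:main} thus takes time polynomial in $n$, $d$ and $e^b$.

For the analysis, put $A=F(\widehat\bS)$. By \eqref{eq:dec1}, the value recorded with a tuple $\bS$ is at most $F(\bS)$. Hence \emph{every recorded value is at most $A$}. Choose $(\bS^*,\bw^*)$ with $f(\bS^*,\bw^*)=\OPT$, and set $w_i=(1-1/n)w_i^*+1/n^2$. Concavity gives
\begin{equation}\label{eq:smooth}
f(\bS^*,\bw)\geq(1-1/n)\OPT.
\end{equation}
For $j<m$, write $W_j=W_{S_j^*}$ and $L_j(i,z)=W_j(z\mid i)/W_j(z\mid\bw)\leq n^2$, omitting outputs of probability zero. Define
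\[
\mu(y):=\sum_{j<m}\sum_{i,z}w_iW_j(z\mid i)\,\mathbf 1\{L_j(i,z)>e^y\}.
\]
Then $\mu(y)=0$ for $y\geq2\ln n$.

\begin{lemma}[Recovery of one scale]\label{lem:scale}
For every integer $y\geq y_0$,
\[
\mu(y)\leq A\Bigl(\frac1y+O\Bigl(\frac{b+\ln y}{y^2}\Bigr)\Bigr),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
We may assume $y<2\ln n$. Take $k$ as in the algorithm, and put $\delta=ke^{2b-y}\leq y^{-2}$. Since $y\geq y_0$, we have $2b\leq y/4$ and $3\ln y+2\leq y/4$. Therefore $k\geq2$ and
\begin{equation}\label{eq:lambda}
\lambda:=\ln(k/y)-1\geq y-2b-3\ln y-2\geq y/2.
\end{equation}

Let $J(i)$ be the set of $j<m$ for which $L_j(i,z)>e^y$ for some $z$. For each $z$ we have $\sum_iw_iL_j(i,z)=1$, and there are at most $e^{2b}$ outputs. Markov's inequality and a union bound give
\begin{equation}\label{eq:rare}
\Pr_{i\sim\bw}\bigl(j\in J(i)\bigr)\leq e^{2b-y}=\delta/k.
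\end{equation}
Call $i$ \emph{cheap} if $\sum_{j\in J(i)}|S_j^*|\leq l/k$. This sum has mean at most $\delta l/k$, so $i\sim\bw$ is cheap with probability at least $1-\delta$.

We next choose the reference chain. If $L_j(i,z)>e^y$, then
\[
\Pr_{r\sim\bw}\bigl(kW_j(z\mid r)>W_j(z\mid i)\bigr)\leq ke^{-y}\leq\delta.
\]
Averaging over $r$, we find one $r$ for which
\[
u(i):=\sum_{j\in J(i)}g_{r,k}(i,S_j^*)\qquad\text{satisfies}\qquad\sum_iw_iu(i)\geq(1-\delta)\mu(y).
\]
By Lemma \ref{lem:score} and the second line of the algorithm, $u(i)\leq54\,G(\bS^*,(\be_i+\be_r)/2)\leq54A$. Thus
\begin{equation}\label{eq:cheap}
\mu':=\sum_{i\text{ cheap}}w_iu(i)\geq(1-\delta)\mu(y)-54\delta A.
\end{equation}

Consider the greedy run for this $y$ and $r$, and let $\Lambda$ be the final value of $\sum_js_j$. In any round the algorithm may choose a cheap $i$, with $T_j=S_j^*$ for $j\in J(i)$ and $T_j=\emptyset$ otherwise. Its actual gain is nonnegative, and is at least the gain of each such choice. By \eqref{eq:rare}, it is therefore at least
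\[
\sum_{i\text{ cheap}}w_i\sum_{j\in J(i)}\bigl(g_{r,k}(i,S_j^*)-s_j\bigr)\geq\mu'-\frac\delta k\Lambda.
\]
Summing over the $k$ rounds gives $\Lambda\geq k\mu'/(1+\delta)$.

Each positive final $s_j$ equals $g_{r,k}(i_t,S_j)$ for some $i_t\neq r$. Apply Lemma \ref{lem:score} with $\alpha=1/y$ and $\beta=(1-1/y)/k$. Here $\kappa\leq\beta/\alpha+1/k=y/k$, so
\[
A\geq G(\bS,\bv)\geq\frac{1-1/y}k\,\lambda\Lambda\geq\frac{1-1/y}{1+\delta}\,\lambda\mu'.
\]
Together with \eqref{eq:cheap}, this yields
\[
\mu(y)\leq\frac A{1-\delta}\Bigl(\frac{1+\delta}{(1-1/y)\lambda}+54\delta\Bigr).
\]
The claim follows from \eqref{eq:lambda} and $\delta\leq y^{-2}$.
\end{proof}

\begin{theorem}[Ratio of Algorithm \ref{alg:main}]\label{thm:main}
Let $n\geq3$. For any $\pi$ and any single-chain routine of ratio $\rho$, Algorithm \ref{alg:main} has ratio
\[
\ln\ln n+\rho+O(b),
\]
with an absolute implied constant. For product $\pi$ and bounded $b$, it is a deterministic polynomial-time algorithm of ratio $\ln\ln n+O(1)$.
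\end{theorem}

\begin{proof}
In \eqref{eq:dec1} for $(\bS^*,\bw)$, the first term is at most $\rho A$ and the last is at most $A$. For $x>e^{y_0}$,
\[
\phi(x)\leq x\ln x\leq x\Bigl(y_0+\sum_{y\geq y_0}\mathbf 1\{x>e^y\}\Bigr),
\]
where $y$ runs over integers. Consequently
\[
G(\bS^*,\bw)\leq\sum_{j<m}\E_0\bigl[\phi(L_j)\mathbf 1\{L_j\leq e^{y_0}\}\bigr]+y_0\mu(y_0)+\sum_{y_0\leq y<2\ln n}\mu(y).
\]
By Lemma \ref{lem:sample} with two samples and $B=e^{y_0}$, the first sum is at most $13y_0\,\E G(\bS^*,\widehat\bw)\leq13y_0A$. By Lemma \ref{lem:scale}, $y_0\mu(y_0)=O(A)$. The same lemma bounds the last sum by $(\ln\ln n+O(1))A$, because $y_0\geq 8b+60$ and hence $\sum_{y\geq y_0}(b+\ln y)/y^2=O(1)$. As $b\geq\ln2$, inequality \eqref{eq:smooth} gives
\[
(1-1/n)\OPT\leq\bigl(\ln\ln n+\rho+O(b)\bigr)A.
\]
Division by $1-1/n$ adds $O(b)+\rho/(n-1)$ to the ratio. To remove the last term, apply concavity to $G$ alone: $G(\bS^*,\bw^*)\leq G(\bS^*,\bw)/(1-1/n)\leq(\ln\ln n+O(b))A$. Then use \eqref{eq:dec1} at $\bw^*$, whose other two terms are again at most $\rho A$ and $A$. The final assertion follows from Lemma \ref{lem:single}.
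\end{proof}

\section{Hardness for bounded blocks}\label{sec:hard}

\subsection{Sampled label cover}

A \textbf{label cover instance} consists of a biregular bipartite graph on $U\sqcup U'$ with left degree $D$, a label set $\Sigma$, and a map $p_{uu'}:\Sigma\to\Sigma$ for each edge. A labelling satisfies the edge $uu'$ if $p_{uu'}$ sends the label of $u$ to that of $u'$. We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz}; see \cite{Feige} for the regular form.

\begin{theorem}[Label cover]\label{thm:lc}
For $0<\gamma<1/2$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\ln(1/\gamma))}$ into a label cover instance with $D,|\Sigma|\leq\gamma^{-O(1)}$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a fraction $\gamma$ of them.
\end{theorem}

Disjoint unions of copies preserve both alternatives. In particular, we may assume $|U|\geq N$.

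Given $0<\epsilon<1$ and an integer $M$, put
\begin{equation}\label{eq:t}
t=\lceil8\epsilon^{-2}\ln(4M)\rceil,\qquad\Omega=U'\times\Sigma,\qquad Z=tD|\Sigma|.
\end{equation}
For each \textbf{seed} $c\in\ii M$, independently draw $t$ uniform vertices $u_{c,1},\dots,u_{c,t}$ of $U$. For $\bsig\in\Sigma^t$, let $q_{c,\bsig}$ be the following distribution on $\Omega$: choose $\tau\in\ii t$ uniformly, choose a uniform neighbour $u'$ of $u=u_{c,\tau}$, and output $(u',p_{uu'}(\sigma_\tau))$. For fixed $c$, all these distributions are supported in one set of at most $Z$ points.

We say that $\xi:\Omega\to[0,1]$ \textbf{covers} $c$ if $\sum_\omega\xi(\omega)q_{c,\bsig}(\omega)>\epsilon$ for some $\bsig$.

\begin{lemma}[All seeds or few seeds]\label{lem:seeds}
Let $K\geq1$ and $\gamma=\epsilon^4/(256K)$.
\begin{enumerate}
\item If all edges can be satisfied, there is $\Omega^*\subseteq\Omega$ of size $|U'|$ such that every seed $c$ has a choice of $\bsig$ with $q_{c,\bsig}(\Omega^*)=1$.
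\item If at most a fraction $\gamma$ can be satisfied, then with probability at least $1-2^{-|U|}$, every $\xi$ with $\sum_\omega\xi(\omega)\leq K|U'|$ covers at most $|U|$ seeds.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $\Omega^*$ be the graph of a satisfying labelling on $U'$, and use its left labels for $\bsig$.

For (2), put $\nu(u)=\max_\sigma D^{-1}\sum_{u'\sim u}\xi(u',p_{uu'}(\sigma))$, and give $u$ a maximizing label. Let $B=\sqrt{K/\gamma}$. The vertices $u'$ with $\sum_\sigma\xi(u',\sigma)>B$ meet at most a fraction $K/B$ of the edges. Label every other $u'$ at random, using $\sigma$ with probability at least $\xi(u',\sigma)/B$. The expected fraction of satisfied edges is at most $\gamma$, so
\[
\frac1{|U|}\sum_u\nu(u)\leq\frac KB+B\gamma=\frac{\epsilon^2}8.
\]
Hence $U_\xi=\{u:\nu(u)>\epsilon/2\}$ has density at most $\epsilon/4$. A covered seed has more than $\epsilon t/2$ of its samples in $U_\xi$.

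For a fixed set of density at most $\epsilon/4$, Hoeffding's inequality bounds the probability of this event by $e^{-t\epsilon^2/8}\leq1/(4M)$ for each seed. Seeds are independent. The probability that it occurs for some such set and some $|U|$ seeds is thus at most $2^{|U|}M^{|U|}(4M)^{-|U|}=2^{-|U|}$.
\end{proof}

\subsection{The lower bound}

A \textbf{flip chain} on $\{0,1\}^d$ flips each coordinate $a$ independently with a given probability $p_a$. It is a product chain and is reversible for the uniform distribution.

\begin{theorem}[Optimality of $\ln\ln n$]\label{thm:hard}
Fix $\varepsilon>0$. Consider \eqref{eq:problem} for flip chains given by their flip probabilities, with uniform $\pi$ and singleton blocks. If a randomized polynomial-time algorithm has ratio $(1-\varepsilon)\ln\ln n$ for all large $n$, then 3SAT has a randomized algorithm with running time $2^{(\ln N)^{O(1)}}$.
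\end{theorem}

\begin{proof}
\emph{Parameters.} Fix a small rational $\eta>0$. All limits are for $N\to\infty$. Put
\[
s=\lceil\eta^{-2}\ln\ln N\rceil,\qquad
C_h=2^{\lceil(1+\eta)^h\ln^2N\rceil},\qquad x_h=\ln C_h\qquad(1\leq h\leq s+1).
\]
Let $\epsilon=s^{-2}$, $K=s$ and $M=C_s^2$. Apply Theorem \ref{thm:lc} with $\gamma=\epsilon^4/(256K)$, obtaining an instance on $U\sqcup U'$.

At each \emph{level} $h\in\ii s$, take $C_h$ disjoint copies of this instance and carry out the sampling above. All levels use the same seed set $\ii M$. This gives sets $\Omega_h$ of size $C_h|U'||\Sigma|$ and distributions $q^h_{c,\bsig}$. At level $h$ each copy receives $tM/C_h\geq C_h$ samples on average. By Chernoff's bound, with probability $1-o(1)$ no copy at any level receives more than twice its mean. We assume this event, and in the unsatisfiable case also the conclusion of Lemma \ref{lem:seeds}(2) at every level.

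Define the rational weights
\[
\lambda_h=\Bigl(\frac1{x_h}-\frac1{x_{h+1}}\Bigr)\ln2.
\]
They satisfy
\begin{equation}\label{eq:weights}
\sum_{h=h'}^s\lambda_h\leq\frac{\ln2}{x_{h'}},\qquad
\sum_{h=1}^s\lambda_hx_h=(1+o(1))\frac{s\eta\ln2}{1+\eta}.
\end{equation}

\emph{The instance.} A chain is indexed by $i=(c,\bsig^1,\dots,\bsig^s)$, so $n=M|\Sigma|^{st}$. Write $q_i^h=q^h_{c,\bsig^h}$. Each $\omega\in\Omega_h$ is represented by $R_h=nC_s/C_h$ binary coordinates, called its replicas. Chain $i$ flips each of them with probability
\[
n\lambda_hq_i^h(\omega)/R_h\leq1.
\]
Every coordinate is its own block, and $l=snC_s|U'|$.

We have $x_s=O((\ln N)^{2+1/\eta})$ and $t=O(s^4x_s)$. Also $D,|\Sigma|\leq s^{O(1)}$ and $\ln|U|,\ln|U'|=O(\ln N\ln s)$. The instance therefore has size $2^{(\ln N)^{O(1)}}$, and
\begin{equation}\label{eq:size}
\ln\ln n\leq(2+1/\eta+o(1))\ln\ln N,\qquad
\Gamma:=\ln\bigl(2Z|U||U'||\Sigma|\bigr)+s+1=o(x_1).
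\end{equation}

\emph{The objective.} For a nonnegative vector $p=(p_i)$, write $\bar p=\sum_iw_ip_i$ and $\Ent_\bw(p)=\sum_iw_ip_i\ln(p_i/\bar p)$. A coordinate flipped by chain $i$ with probability $p_i$ has mutual information $\Ent_\bw(p)+\Ent_\bw(1-p)$, and
\[
0\leq\Ent_\bw(1-p)\leq-(1-\bar p)\ln(1-\bar p)\leq\bar p.
\]
The sum of $\bar p$ over all coordinates is $n\sum_h\lambda_h=o(n)$. Moreover $f_i\equiv0$, and $I_{S_m}\leq\ln n=o(n)$.

Let $\xi_h(\omega)$ be the fraction of replicas of $\omega\in\Omega_h$ selected by $\bS$. Since $\Ent_\bw$ is homogeneous of degree one, \eqref{eq:dec1} gives, uniformly in $\bS$ and $\bw$,
\begin{equation}\label{eq:value}
\frac{f(\bS,\bw)}n=\sum_{h=1}^s\lambda_hE_h+o(1),\qquad
E_h:=\sum_{\omega\in\Omega_h}\xi_h(\omega)\Ent_\bw\bigl((q_i^h(\omega))_i\bigr).
\end{equation}
The same formula holds with $G$ in place of $f$. Below, $\bar q^h=\sum_iw_iq_i^h$.

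\emph{Satisfiable formulas.} Select all replicas of the sets $\Omega_h^*$ from Lemma \ref{lem:seeds}(1). This costs $\sum_hR_hC_h|U'|=l$. For each seed choose one chain supported on these sets at all levels, and let $\bw$ be uniform on these $M$ chains. No copy receives more than twice its mean number of samples, so $\bar q^h(\omega)\leq2/C_h$. Therefore
\[
E_h=H(\bar q^h)-\sum_iw_iH(q_i^h)\geq x_h-\ln2-\ln Z\geq x_h-\Gamma.
\]
By \eqref{eq:weights}--\eqref{eq:value},
\begin{equation}\label{eq:yes}
\OPT\geq(1-o(1))\frac{s\eta}{1+\eta}\,n\ln2.
\end{equation}

\emph{Unsatisfiable formulas.} Fix any feasible $\bS$ and any $\bw$. Since $\sum_\omega\xi_h(\omega)\leq l/R_h=KC_h|U'|$, at most $C_h|U|$ seeds are covered at level $h$. Let $\mathcal C_h$ be the set of chains whose seed is covered at level $h$ and at no lower level. Put $\alpha_h=\sum_{i\in\mathcal C_h}w_i$, so $\sum_h\alpha_h\leq1$.

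Let $\chi(p)=p\ln(1/p)$. Since $q_i^h\leq1$ and $\xi_h\leq1$,
\[
E_h\leq\sum_\omega\xi_h(\omega)\chi\bigl(\bar q^h(\omega)\bigr)\leq\sum_\omega\chi\bigl(\xi_h(\omega)\bar q^h(\omega)\bigr).
\]
The function $\chi$ is subadditive. By concavity, a nonnegative vector of mass at most $\alpha\leq1$ on at most $B$ points has $\sum\chi\leq\alpha\ln B+1$. Split the vector $\xi_h\bar q^h$ according to the chain that contributes to it.
\begin{itemize}
\item For $h'\leq h$, the chains of $\mathcal C_{h'}$ contribute mass at most $\alpha_{h'}$. They have at most $C_{h'}|U|$ seeds, so this mass lies on at most $C_{h'}|U|Z$ points.
\item All other chains have seeds that are not covered at level $h$. They contribute mass at most $\epsilon$, on at most $C_h|U'||\Sigma|$ points.
\end{itemize}
It follows that
\[
E_h\leq\sum_{h'\leq h}\alpha_{h'}x_{h'}+\epsilon x_h+\Gamma.
\]
Exchanging the order of summation and using \eqref{eq:weights},
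\[
\sum_h\lambda_hE_h\leq\sum_{h'}\alpha_{h'}x_{h'}\sum_{h\geq h'}\lambda_h+\epsilon s+\frac\Gamma{x_1}\leq\ln2+o(1).
\]
Hence
\begin{equation}\label{eq:no}
\OPT\leq(1+o(1))\,n\ln2.
\end{equation}

\emph{Conclusion.} By \eqref{eq:size}, the quotient of the bounds \eqref{eq:yes} and \eqref{eq:no} is at least
\[
\frac{1-o(1)}{\eta(1+\eta)}\ln\ln N\geq\frac{1-o(1)}{(1+\eta)(1+2\eta)}\ln\ln n.
\]
For small $\eta$ and large $N$, this exceeds $(1-\varepsilon/2)\ln\ln n$. Run the assumed algorithm to obtain $\bS$. The function $G(\bS,\cdot)$ is explicit and concave, so the ellipsoid method \cite{GLS} finds its maximum within $1$ in polynomial time. This determines $F(\bS)$ within $1+\ln n$, which separates the two cases.
\end{proof}

\begin{corollary}[The threshold]
For explicitly given flip chains with uniform $\pi$ and singleton blocks, ratio $\ln\ln n+O(1)$ is attained in deterministic polynomial time without any oracle. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, the leading constant $1$ cannot be lowered.
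\end{corollary}

\begin{proof}
Here $f_i\equiv0$, so the first line of Algorithm \ref{alg:main} can be omitted. The remaining steps use only the flip probabilities. By Pinsker's inequality, each nonzero mutual information they evaluate is at least $2^{-\mathrm{poly}}$ in the input length. Polynomial precision thus gives relative error $1/n^2$, which changes the ratio by $O(1)$. The lower bound is Theorem \ref{thm:hard}.
\end{proof}

\section{Hardness for large blocks}\label{sec:large}

In this section each coordinate takes values in $\mathbb Z_{M+1}$ and $\pi$ is uniform. Each chain adds an increment that is independent of the current state. Let $\Delta$ be the increment of a chain drawn from $\bw$. Then $H(\overline P^{(T)})=H(\Delta_T)$, and so
\begin{equation}\label{eq:walk}
f(\bS,\bw)\leq\sum_{j=1}^mH(\Delta_{S_j}).
\end{equation}
The possible increments are listed explicitly. Thus all entropy rates, and by concavity $F(\bS)$, can be computed in polynomial time to any polynomial number of bits. It suffices to exhibit a gap in $\OPT$.

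\subsection{A fixed number of blocks}

\begin{theorem}[Optimality of $m$ up to an additive constant]
Fix $m\geq2$ and $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $m-\varepsilon$ for \eqref{eq:problem} with uniform $\pi$ and coordinate state spaces of polynomial size.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem:seeds} with a small constant $\epsilon$, with $K=m$, and with $M=|U|^{\lceil1/\epsilon\rceil}$. Then $t=O(\ln N)$ and $\ln Z=o(\ln M)$. The coordinates are $\ii m\times\Omega$, the blocks are $V_j=\{j\}\times\Omega$ for $j<m$, and $l=(m-1)|U'|$. Chain $(c,\bsig)$ draws $\omega_1,\dots,\omega_m$ independently from $q_{c,\bsig}$ and adds $c$ to each coordinate $(j,\omega_j)$. There are $M|\Sigma|^t$ chains, each with at most $Z^m$ increments, so the instance has polynomial size.

If the formula is satisfiable, take $S_j=\{j\}\times\Omega^*$ for $j<m$. Put uniform weight on one chain per seed supported on $\Omega^*$. Each of $\Delta_{S_1},\dots,\Delta_{S_m}$ reveals the chain, so $\OPT\geq m\ln M$ by \eqref{eq:dec1}.

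Otherwise, assume the conclusion of Lemma \ref{lem:seeds}(2), and fix a feasible $\bS$ and any $\bw$. We have $H(\Delta_{S_m})\leq\ln(MZ^m)$. For $j<m$, apply the lemma to the indicator of $S_j$. There are three possibilities for $\Delta_{S_j}$. It may vanish. It may be nonzero with a covered seed, which allows at most $|U|Z$ values. Or it may be nonzero with an uncovered seed, which has probability at most $\epsilon$ and allows at most $MZ$ values. Thus
\[
H(\Delta_{S_j})\leq\ln3+\ln(|U|Z)+\epsilon\ln(MZ)\leq(2\epsilon+o(1))\ln M.
\]
By \eqref{eq:walk}, $\OPT\leq(1+2m\epsilon+o(1))\ln M$. Choose $\epsilon$ so that $m/(1+2m\epsilon)>m-\varepsilon$.
\end{proof}

\subsection{An unrestricted number of blocks}

\textbf{Randomized Gap-ETH} \cite{Dinur,MR} asserts that there are $\delta_0,\epsilon_0\in(0,1)$ with the following property. No randomized algorithm running in time $O(2^{\delta_0N})$ distinguishes satisfiable 3CNF formulas with $N$ clauses from those in which at most $(1-\epsilon_0)N$ clauses can be satisfied.

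\begin{theorem}[Optimality of $\ln n$ and of $b$]
Under randomized Gap-ETH, no randomized algorithm with running time polynomial in $n$, $d$ and $e^b$ has ratio $o(\ln n)$ for \eqref{eq:problem}. This holds for product chains with uniform $\pi$, singleton blocks and $b\leq\ln(n+1)$. In particular, the term $O(b)$ in Theorem \ref{thm:main} cannot be replaced by $o(b)$.
\end{theorem}

\begin{proof}
The graph of consistent partial assignments below follows \cite{Man,CCK}. Fix a small $\delta>0$. For a constant $\zeta\in(0,1)$, draw $\lfloor e^{\delta\zeta N/4}\rfloor$ sets of clauses, including each clause in each set independently with probability $\delta$. With probability $1-o(1)$, every set has at most $2\delta N$ clauses, and any $t(\zeta):=\lceil4/(\delta\zeta)\rceil$ of the sets leave fewer than $\zeta N$ clauses uncovered. The first assertion is Chernoff's bound. The second fails with probability at most
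\[
2^Ne^{t(\zeta)\delta\zeta N/4}e^{-t(\zeta)\delta\zeta N}\leq2^Ne^{-3N}.
\]

Take one such family with $\zeta_1=\epsilon_0/2$, call its sets \emph{types}, and let their number be the budget $l$. Take another with $\zeta_2=\delta\zeta_1/20$, and index it by \emph{seeds} $c\in\ii M$. Write $t=t(\zeta_2)$.

A coordinate is a type together with an assignment to its variables. Each coordinate is its own block. A chain is a seed $c$ together with an assignment to its variables that satisfies its clauses. If some seed has no such assignment, the formula is unsatisfiable; so we may assume $n\geq M$. A chain and a coordinate are \emph{adjacent} if their assignments agree on common variables. The chain adds $c$ to every adjacent coordinate and fixes the others. The instance has size $2^{O(\delta N)}$, and $\ln n\leq5\delta N$.

If the formula is satisfiable, restrict a satisfying assignment to every type and every seed. Select these $l$ coordinates, and weight these $M$ chains uniformly. Every selected coordinate reveals the chain, so $\OPT\geq l\ln M$.

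Now suppose that at most $(1-\epsilon_0)N$ clauses can be satisfied. We claim that, for large $N$, any $t$ chains with distinct seeds have at most $\sqrt l$ common neighbours. Suppose they had common neighbours of $t(\zeta_1)$ distinct types. All these assignments would agree on each variable assigned by both a chain and a coordinate. The resulting assignment would satisfy every clause covered by both families, hence more than $(1-\zeta_1-\zeta_2)N\geq(1-\epsilon_0)N$ clauses. So fewer than $t(\zeta_1)$ types occur. Within a type, the chains prescribe all but at most $3\zeta_2N$ variables. The number of common neighbours is thus at most $t(\zeta_1)2^{3\zeta_2N}\leq\sqrt l$, as claimed.

Fix a feasible $\bS$. For each seed, take the largest number of selected neighbours of one of its chains. List these numbers as $\beta_1l\geq\dots\geq\beta_Ml$. Consider maximizing chains for the first $k\leq N$ seeds. At most $\binom kt\sqrt l$ coordinates are adjacent to $t$ or more of them. Since $l$ is exponential in $N$,
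\[
k\beta_k\leq\beta_1+\dots+\beta_k\leq t-1+k\binom kt l^{-1/2}\leq t.
\]
Hence $\beta_k\leq t/\min\{k,N\}$ for all $k$, and therefore $\beta_k\ln(4k^2)\leq2t$ for all $k\leq M$.

Give mass $1/2$ to the increment $0$ and mass $1/(4k^2)$ to the $k$th seed. These masses sum to less than one. Bounding each entropy by the corresponding cross-entropy, we obtain for every $\bw$
\[
\sum_{j<m}H(\Delta_{S_j})\leq l\ln2+l\max_k\beta_k\ln(4k^2)\leq(1+2t)l.
\]
Also $H(\Delta_{S_m})\leq\ln n\leq l$. By \eqref{eq:walk}, $\OPT\leq(2+2t)l$.

The gap is at least $\ln M/(2+2t)\geq c_\delta\ln n$, where $c_\delta>0$ does not depend on $N$. An algorithm of ratio $o(\ln n)$ would distinguish the two cases for all large $N$. Its running time is $2^{O(\delta N)}$, with an implied constant independent of $\delta$. For small $\delta$ this contradicts randomized Gap-ETH. Finally, $b=\ln(M+1)\leq\ln(n+1)$ and $b\to\infty$, so $\ln\ln n+o(b)=o(\ln n)$ on these instances.
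\end{proof}

\end{document}
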